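# On the Hardness of Approximating the Local Pooling Factor of Greedy Maximal Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Local Pooling (LoP) factor $\sigma$ is the fraction of a network's capacity region that greedy maximal scheduling (GMS) is guaranteed to stabilize. Under primary interference, Wildman and Weber placed it between $1/2$ and $2/3$ in sufficiently dense random graphs. They used only the guarantee shared by all maximal schedules and the presence of a cycle of length divisible by six. We show that, unless $\mathrm{NP}=\mathrm{coNP}$, no efficient method narrows this interval by a fixed amount on all graphs containing such a cycle. Under that assumption, for every $0<\varepsilon<1/6$, no polynomial-time algorithm separates graphs with $\sigma=2/3$ from graphs with $\sigma\le1/2+\varepsilon$. Nor can short certificates prove $\sigma>1/2+\varepsilon$ for every graph with $\sigma=2/3$. Both statements hold for connected bipartite graphs whose degrees are bounded in terms of $\varepsilon$. We also approximate the LoP factor of any bipartite graph within $4/3$ in linear time, so under the same assumption $4/3$ is the best ratio for bipartite networks. Our reduction embeds a unique game in a layered random graph. It also shows that, unless $\mathrm{NP}=\mathrm{coNP}$, there is no $r\ge3$ for which graphs with an $r$-regular subgraph can be efficiently separated from graphs with no $3$-regular subgraph.

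## I. Introduction

The capacity region of a queueing network consists of the arrival rates that some scheduling policy can stabilize. Tassiulas and Ephremides [1] showed that a maximum weight policy attains this region. Under primary interference, that policy computes a maximum weight matching in every time slot.

Greedy Maximal Scheduling (GMS) is a cheaper alternative that selects links in decreasing order of queue length. It always attains half of the capacity region [2], and on many topologies it attains more. A designer with a particular topology would like to compute how much more.

### A. Related Work

Dimakis and Walrand [3] introduced Local Pooling (LoP) as a sufficient condition for the optimality of GMS. Joo, Lin and Shroff [4] extended it to the LoP factor $\sigma$ and identified $\sigma$ with the worst-case efficiency ratio of GMS. They also proved $\sigma\ge\Delta/(2\Delta-1)$ for graphs of maximum degree $\Delta$. Further lower bounds appear in [5], [6].

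Birand *et al.* [7] characterized the graphs with $\sigma=1$ and showed how to recognize them in linear time. They also proved $\sigma\ge2/3$ for switches with at most seven inputs, and observed that the Desargues graph has $\sigma=3/5$.

Wildman and Weber [8] studied Erdős–Rényi (ER) and random geometric (RG) graphs. They showed that $1/2\le\sigma\le2/3$ with probability tending to one when the edge probability is $c/n$ with $c>1$, or when the squared radius is of larger order than $n^{-6/5}$. Their upper bound comes from cycles of length divisible by six.

Our results also concern regular subgraphs. For fixed $r\ge3$, deciding whether a graph has an $r$-regular subgraph is NP-complete [9], [10]. Pyber, Rödl and Szemerédi [11] constructed layered random graphs of large average degree with no $3$-regular subgraph. Janzer and Sudakov [12] proved that their density is optimal up to a constant factor.

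### B. Motivation & Contributions

The bounds of [8] apply to every graph containing a suitable cycle, and they use nothing else about the graph. One would expect an algorithm that sees the whole topology to do better. We prove that in the worst case it cannot, unless $\mathrm{NP}=\mathrm{coNP}$. This limits methods that apply to arbitrary topologies. It does not rule out a sharper analysis of the ER or RG distributions themselves.

We know of no earlier hardness of approximation result for $\sigma$ under primary interference. We also know of no earlier result giving an arbitrarily large gap for the degree of a regular subgraph.

Section II introduces the model and relates the LoP factor to regular subgraphs. Section III states the reduction (Thm. 4) and derives the hardness results (Thm. 5, Cors. 1 and 2). Section IV constructs and analyzes the hard graphs. Section V gives a matching algorithm for bipartite graphs (Thm. 6), and Section VI concludes. The longer proofs are in the Appendix.

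Several ingredients come from earlier work. Layers with widely separated degrees come from [11]. We encode a game by a noisy, biased long code, as in [15], [16]. Lemma 4 draws on the treatment of partial assignments in [17], [18], and Lemma 7 is a crude form of global hypercontractivity [19]. Nondeterministic reductions go back to Adleman and Manders [20].

## II. Model & Definitions

A network is a finite simple graph with at least one edge. Two edges interfere when they share a vertex, so the feasible schedules are the matchings. Subgraphs need not be induced.

### A. Local Pooling

Let $\mathrm{Co}(H)$ be the convex hull of the indicator vectors of the maximal matchings of $H$. For edge weights $\nu$, the *load* of a vertex $u$ is $\nu(u)=\sum_{e\ni u}\nu_e$.

**Definition 1 (LoP Factor [4]).** $\sigma(G)$ is the least $\tau$ such that $\nu\le\tau\nu'$ for some subgraph $H\subseteq G$ with at least one edge and some $\nu,\nu'\in\mathrm{Co}(H)$.

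**Theorem 1 (Known Bounds [2], [4], [7]).** If $H\subseteq G$, then $1/2\le\sigma(G)\le\sigma(H)$. A cycle of length divisible by six has $\sigma=2/3$. A bipartite graph has $\sigma=1$ if and only if it has no cycle of length at least six, and this can be tested in linear time.

**Lemma 1 (Loads in Bipartite Graphs).** If $H$ is bipartite and $\nu\in\mathrm{Co}(H)$ has all loads at most $\tau$, then $\sigma(H)\le\tau$.

*Proof.* The vector $\nu/\tau$ is a fractional matching in a bipartite graph, so it is a convex combination of matchings. Extending each of them to a maximal matching gives $\nu'$. ∎

The next definition records the inequalities behind the degree bound of [4].

**Definition 2 (Witness).** A *witness* in $G$ is a nonempty subgraph $H$ of minimum degree at least three, with nonnegative edge weights $\nu$, such that
$$\tfrac13\le\nu(u)\le\tfrac23\qquad\text{and}\qquad\nu_e\le\nu(u)-\tfrac13$$
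for every vertex $u$ of $H$ and every edge $e$ of $H$ at $u$.

**Lemma 2 (Existence of Witnesses).** If $\sigma(G)<2/3$, or if $G$ has a $d$-regular subgraph with $d\ge3$, then $G$ has a witness.

*Proof.* In the first case, take $H,\nu,\tau$ as in Def. 1 with $\tau<2/3$, and discard isolated vertices. All loads are at most $\tau$. A maximal matching covers at least one end of each edge $uv$, and covers both if it contains $uv$. Hence
$$\nu_{uv}\le\nu(u)+\nu(v)-1<\nu(u)-\tfrac13 .$$
In particular $\nu(u)>1/3$. A vertex of degree at most two would satisfy $\nu(u)<2(\nu(u)-1/3)$, contradicting $\nu(u)\le2/3$.

In the second case, give each edge of the regular subgraph weight $1/(2d-1)$. ∎

**Lemma 3 (LoP Factor of Regular Graphs).** For every $\varepsilon>0$ there is $r\ge3$ such that every $r$-regular bipartite graph has $\sigma\le1/2+\varepsilon$.

*Proof.* See Appendix B. ∎

**Theorem 2 (Regular Subgraphs [12, Thm. 1.2]).** For every $r$ there is $C_r$ such that every graph of maximum degree $\Delta\ge3$ and average degree at least $C_r\log_2\log_2\Delta$ has an $r$-regular subgraph.

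### B. Unique Games

A *game* $\Gamma$ over a finite alphabet $\Sigma$ is a $T$-regular bipartite multigraph with sides $W$ and $V$ of size $n$, together with a permutation $\pi_e$ of $\Sigma$ for each edge $e$. An assignment of letters to vertices satisfies $e=(w,v)$ if $\pi_e(a_w)=a_v$. The *value* of $\Gamma$ is the largest fraction of edges that can be satisfied. We write $v_e$ for the end of $e$ in $V$, and $\mathbb E_{e\ni w}$ for the average over the edges at $w$.

**Theorem 3 (Hardness of Unique Games [13], [14]).** For every $\delta>0$ there are an alphabet $\Sigma$ and a polynomial-time reduction from 3SAT to games over $\Sigma$. Satisfiable formulas yield value at least $1/4$, and unsatisfiable formulas yield value at most $\delta$.

This is an unconditional consequence of the 2-to-2 Games Theorem. It is usually stated for general constraint multigraphs, with any constant below $1/2$ in place of $1/4$.

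The form above follows by standard steps. Taking the bipartite double cover multiplies the value by a factor between one and four. Next, split each vertex of degree $d$ into $d$ copies. Replace an edge whose ends had degrees $d,d'$ by $\lfloor T/(dd')\rfloor$ parallel edges between each pair of copies, and pad all degrees to $T$. For a game with edge set $E$, this changes the value by at most $|E|^2/T$.

## III. Hardness of Bounding $\sigma$

In this section, we state the reduction and derive its consequences.

**Theorem 4 (Reduction).** For every $r\ge3$ there is a polynomial-time algorithm that maps a 3SAT formula $\varphi$ and a string $\omega$ of polynomial length to a graph $G(\varphi,\omega)$. The graph is connected and bipartite, contains a $6$-cycle, and has maximum degree bounded in terms of $r$. Moreover:

1. If $\varphi$ is satisfiable, then $G(\varphi,\omega)$ has an $r$-regular subgraph for every $\omega$.
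2. If $\varphi$ is unsatisfiable, then $G(\varphi,\omega)$ has no witness for some $\omega$.

*Proof.* See Section IV-D. ∎

**Theorem 5 (Hardness of Narrowing $[1/2,2/3]$).** Assume $\mathrm{NP}\ne\mathrm{coNP}$, and let $0<\varepsilon<1/6$. There is $\Delta_0$ for which the following holds. Let $\mathcal G$ be the class of connected bipartite graphs that contain a $6$-cycle and have maximum degree at most $\Delta_0$. No language in NP contains all graphs of $\mathcal G$ with $\sigma=2/3$ and no graph of $\mathcal G$ with $\sigma\le1/2+\varepsilon$.

*Proof.* Apply Thm. 4 with $r$ from Lemma 3. If $\varphi$ is satisfiable, every output has $\sigma\le1/2+\varepsilon$. Otherwise some output has no witness, and that output has $\sigma=2/3$ by Lemma 2 and Thm. 1.

If the language existed, $\varphi$ would be unsatisfiable exactly when some $G(\varphi,\omega)$ belonged to it. Unsatisfiability would then be in NP. ∎

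The theorem covers every polynomial-time test. It also covers every method of proving lower bounds on $\sigma$ whose proofs have polynomial length and can be checked in polynomial time, however hard they are to find.

An algorithm *approximates $\sigma$ within $c$* if it returns $\hat\sigma$ with $\hat\sigma\le\sigma\le c\hat\sigma$.

**Corollary 1 (Inapproximability).** Unless $\mathrm{NP}=\mathrm{coNP}$, no polynomial-time algorithm approximates the LoP factor of bipartite graphs within a constant $c<4/3$.

*Proof.* Choose $\varepsilon>0$ with $1/2+\varepsilon<2/(3c)$. The test $\hat\sigma>1/2+\varepsilon$ would contradict Thm. 5. ∎

**Corollary 2 (Gap for Regular Subgraphs).** Let $r\ge3$. Unless $\mathrm{NP}=\mathrm{coNP}$, no polynomial-time algorithm separates bipartite graphs with an $r$-regular subgraph from bipartite graphs with no $d$-regular subgraph for any $d\ge3$.

*Proof.* Repeat the proof of Thm. 5, using the second case of Lemma 2. ∎

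## IV. Layered Random Graphs

In this section, we turn a game into a graph. We first show that a good assignment produces a regular subgraph. We then show that a game of small value leaves no witness.

### A. Construction

The parameters are an integer $k$, integers $1=D_0\le D_1\le\dots\le D_k$, a bias $p\le1/2$ with $1/p$ an integer, and a size $m$. Put $R=k16^k$.

Let $\mu_p$ be the distribution on $Y=\{0,1\}^\Sigma$ whose coordinates are independent and equal to $1$ with probability $p$. A *noisy copy* of $z\in Y$ independently keeps each coordinate with probability $1/2$ and resamples it otherwise.

A *star* is a tuple $q=(e_1,\dots,e_k)$ of edges of $\Gamma$, not necessarily distinct, with a common end in $W$. That end is its *center*, and $v_j(q)=v_{e_j}$ is its *$j$th leaf*. Let $Q$ be the set of stars. Each $v\in V$ is the $j$th leaf of exactly $T^k$ stars.

One side of the graph is a set $A$ of $m$ vertices. The other consists of layers $B_1,\dots,B_k$, where $|B_j|=m/(RD_j)$. Each vertex has a type, and the types occur in exactly the proportions given by the following distributions.

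- **Types in $A$.** Choose a uniform star $q$, a point $z\sim\mu_p$, and independent noisy copies $z_1,\dots,z_k$ of $z$. The type is $(q,y_1,\dots,y_k)$, where $y_j=z_j\circ\pi_{e_j}^{-1}$.
- **Types in $B_j$.** Choose a uniform $v\in V$. Independently choose $R$ uniform stars with $j$th leaf $v$, called *rows*, and $D_j$ points from $\mu_p$, called *columns*. The type consists of $v$ and these two lists.

The proportions are attainable whenever $m$ is a multiple of
$$m_0=R\,D_1\cdots D_k\,nT^{kR}(2/p)^{(k+1+D_k)|\Sigma|},$$
which we assume throughout.

We now attach half-edges, each with a *tag*. A vertex of $A$ receives $k$ half-edges, tagged $(j,q,y_j)$ for $1\le j\le k$. A vertex of $B_j$ receives an $R\times D_j$ array of half-edges, and the one in row $q$ and column $y$ is tagged $(j,q,y)$. On each side, the tag $\lambda=(j,q,y)$ occurs exactly
$$M_\lambda=m\,\mu_p(y)/|Q|$$
times.

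A *wiring* is a tag-preserving bijection between the half-edges of the two sides. It defines a simple bipartite graph $G^+$, in which each vertex of $A$ has one neighbor in every layer. For $Z\subseteq W$, obtain $G_Z$ from $G^+$ by deleting the vertices of $A$ whose stars have center in $Z$.

### B. Games of Large Value

The layers will have very different degrees. A good assignment selects a single column in each relevant vertex, which removes this difference.

**Proposition 1 (Completeness).** Suppose $\Gamma$ has value at least $1/4$ and $p\le16^{-k}/(2D_k)$. For every wiring and every $Z$ with $|Z|\le n/8$, the graph $G_Z$ has a subgraph of average degree at least $k/2$ and maximum degree at most $R$.

*Proof.* See Appendix C. ∎

### C. Games of Small Value

The LoP factor is a minimum over all subgraphs, however small, and a game of small value may still have small satisfiable pieces. The set $Z$ removes them.

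**Lemma 4 (Removing Local Solutions).** If $\Gamma$ has value at most $\delta$, there is $Z\subseteq W$ with $|Z|\le\sqrt\delta\,n$ such that every $\phi:V\times\Sigma\to[0,\infty)$ satisfies
$$\sum_{w\notin Z}\max_{a\in\Sigma}\big(\mathbb E_{e\ni w}\,\phi(v_e,\pi_e(a))\big)^2\le2\delta^{1/4}\sum_{v,b}\phi(v,b)^2 .$$

*Proof.* See Appendix D. ∎

For the next two lemmas, fix $s\le k$, an integer $\Lambda\ge RD_{s-1}$, and $0<\xi<1$. All edges and tags in these lemmas belong to the layers $j<s$ of $G^+$, where all degrees are at most $\Lambda$. For a set $L$ of tags, let $E_L$ be the set of edges with tags in $L$. For a set $F$ of edges, let $v_L(F)$ count the endpoints of $F$ that are not incident with $E_L$.

**Lemma 5 (Sparse Edge Sets).** There are $\kappa=\kappa(\Lambda,\xi)>0$ and $C=C(\Lambda,\xi)$ with the following property. Suppose there are at most $t$ tags and $M_\lambda\ge M\ge t$ for every tag. Except with probability at most $(1+4CM^{-\xi})^t-1$, a uniform wiring satisfies
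$$(1-\xi)|F|\le v_L(F)+\xi|E_L|\tag{1}$$
for every $L$ and every $F$ that has at most $\kappa M_\lambda$ edges of each tag $\lambda$.

*Proof.* See Appendix E. ∎

Given $X\subseteq Q$, let $A_X$ be the set of vertices of $A$ whose star lies in $X$. Call a vertex of a layer $j<s$ *rooted* if one of its rows lies in $X$. Vertices of $A$ are never called rooted.

**Lemma 6 (Sparse Tag Sets).** There are $\alpha=\alpha(k,\Lambda,\xi)>0$ and $\delta_0=\delta_0(k,\Lambda,\xi,p)>0$ with the following property. Suppose $\Gamma$ has value at most $\delta\le\delta_0$, and take $Z$ from Lemma 4. Let $X\subseteq Q$. Let $L_0$ be a set of tags whose stars lie outside $X$ and have centers outside $Z$, and suppose that
$$\mu_p\{y:(j,q,y)\in L_0\}\le\alpha\quad\text{for all }j,q.$$
Then, for every wiring, all but $\xi(|E_{L_0}|+|A_X|)$ edges of $E_{L_0}$ can each be assigned to one of their endpoints so that the chosen endpoints are distinct and not rooted.

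*Proof.* See Appendix F. ∎

Neither $\kappa$ nor $\alpha$ depends on $D_s,\dots,D_k$, $p$ or $\Sigma$. We can therefore choose $D_1,D_2,\dots$ in order.

The lemmas are used as follows. If a subgraph has bounded degrees in $B_s$, its edges into $B_s$ reach only a small fraction of the vertices of $A$ with any given star. Lemmas 5 and 6 show that such a sparse part of $A$ forms nearly a forest with the lower layers. That leaves too few edges for a witness.

**Proposition 2 (Soundness).** For every $k$ there are $D_1,\dots,D_k$ such that, for every $p$, some $\delta>0$ has the following property. Fix $\Sigma$, let $\Gamma$ have value at most $\delta$, and let $m$ exceed a suitable fixed polynomial in $nT$. Then there is $Z$ with $|Z|\le n/8$ such that $G_Z$ has no witness for at least half of all wirings.

*Proof.* See Appendix G. ∎

### D. Proof of Theorem 4

Choose $k\ge6$ with $k/2\ge C_r\log_2\log_2(k16^k)$. Take $D_1,\dots,D_k$ from Prop. 2, set $p=16^{-k}/(2D_k)$, and take $\delta$ from Prop. 2. Apply Thm. 3 to $\varphi$. Let $m$ be the least multiple of $m_0$ above the polynomial in Prop. 2. The parameters $k,D_j,p,\Sigma$ depend only on $r$, so $m$ is polynomial in the size of $\varphi$.

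The string $\omega$ encodes a wiring and a set $Z$ with $|Z|\le n/8$. If it is malformed, output $K_{r,r}$. Otherwise, add a disjoint $6$-cycle to $G_Z$ and chain the components together by two-edge paths through new vertices. The result is connected and bipartite. None of the added vertices can lie in a subgraph of minimum degree three.

Part 1 follows from Prop. 1 and Thm. 2. Part 2 follows from Prop. 2. ∎

**Remark 1.** The wiring could be sampled at random, but we do not know how to compute $Z$. This is why we assume $\mathrm{NP}\ne\mathrm{coNP}$. We do not claim hardness under the weaker assumption $\mathrm P\ne\mathrm{NP}$.

## V. An Algorithm for Bounding $\sigma$

On graphs containing a cycle of length divisible by six, the constant answer $1/2$ already attains the ratio $4/3$. We now attain this ratio on all bipartite graphs. We use the theorem of Chen and Saito [21] that every graph of minimum degree at least three has a cycle of length divisible by three.

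**Theorem 6 (Approximation for Bipartite Graphs).** The LoP factor of a bipartite graph can be approximated within $4/3$ in linear time.

*Proof.* Repeatedly delete vertices of degree at most two from a copy of $G$. If anything remains, $G$ has a cycle of length divisible by three. Since $G$ is bipartite, that length is divisible by six. Thus $1/2\le\sigma\le2/3$, and we return $1/2$.

If nothing remains, $G$ has no witness, so $\sigma\ge2/3$. Use Thm. 1 to test whether $\sigma=1$, and return $1$ if so.

Otherwise $G$ has an even cycle of length $\ell\ge6$. This cycle has a maximal matching of size $\lceil\ell/3\rceil$. Averaging its rotations gives loads $2\lceil\ell/3\rceil/\ell\le4/5$. By Lemma 1, $2/3\le\sigma\le4/5$, and we return $2/3$. ∎

## VI. Conclusion

We asked how far the interval $[1/2,2/3]$ of [8] can be narrowed by examining a given topology. Unless $\mathrm{NP}=\mathrm{coNP}$, it cannot be narrowed by any fixed amount in the worst case, either by efficient algorithms or by short certificates. Under that assumption, the best approximation ratio for bipartite networks is exactly $4/3$.

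It remains open whether $\mathrm P\ne\mathrm{NP}$ suffices, and whether the ratio $4/3$ is attainable on all non-bipartite graphs. Our degree bound grows very quickly as $\varepsilon\to0$, and we leave open the best ratio for each fixed maximum degree.

## Appendix

### A. Ancillary Lemmas

Lemmas 7 and 8 are used to prove Lemma 6. Expectations and norms of functions on $Y$ refer to $\mu_p$, and $\|\cdot\|$ is the $2$-norm. We expand functions in the orthonormal basis
$$\chi_I(y)=\prod_{a\in I}\frac{y(a)-p}{\sqrt{p(1-p)}},\qquad I\subseteq\Sigma.$$
Let $f^{\le d}$ be the part of $f$ with $|I|\le d$, and let $f_{[a]}$ be the part with $a\in I$. If $f$ has degree at most $d$, then $\sum_a\|f_{[a]}\|^2\le d\|f\|^2$.

We use two standard hypercontractive inequalities [22, Chs. 9–10]. A multilinear polynomial $f$ of degree at most $d$ satisfies $\mathbb Ef^4\le9^d(\mathbb Ef^2)^2$ over uniform signs, and $\mathbb Ef^4\le(9/p)^d(\mathbb Ef^2)^2$ over $\mu_p$.

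**Lemma 7 (Fourth Moment).** If $f$ has degree at most $d$ and $\psi=\max_a\|f_{[a]}\|$, then
$$\mathbb Ef^4\le9^d\|f\|^4+4d(9/p)^d\,\psi\,\|f\|^3 .$$

*Proof.* Since $p\le1/2$, all moments $\mathbb E[\chi_{I_1}\chi_{I_2}\chi_{I_3}\chi_{I_4}]$ are nonnegative. Replacing the coefficients of $f$ by their absolute values therefore cannot decrease the left side, and it preserves the right side. So assume that they are nonnegative.

Expand $\mathbb Ef^4$ over quadruples of sets. A quadruple contributes zero if some letter occurs in exactly one set. Quadruples in which every letter occurs zero or two times contribute the same amount as over uniform signs, so their total is at most $9^d\|f\|^4$.

In each remaining quadruple, some letter occurs at least three times. By Hölder's inequality and hypercontractivity, these contribute at most
$$4\sum_a\mathbb E[f_{[a]}^3f]\le4(9/p)^d\sum_a\|f_{[a]}\|^3\|f\|\le4d(9/p)^d\psi\|f\|^3.\qquad∎$$

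Let $(\mathcal Nh)(z)$ be the mean of $h$ at a noisy copy of $z$, so that $\mathcal N\chi_I=2^{-|I|}\chi_I$.

**Lemma 8 (Expansion of Small Sets).** For every $\theta>0$ there are $\beta=\beta(\theta)>0$ and $\delta_1=\delta_1(\theta,p)>0$ with the following property. Suppose $\Gamma$ has value at most $\delta\le\delta_1$, and take $Z$ from Lemma 4. For $v\in V$, let $g_v:Y\to[0,1]$ have mean at most $\beta$. Put $h_w(y)=\mathbb E_{e\ni w}\,g_{v_e}(y\circ\pi_e^{-1})$. Then
$$\sum_{w\notin Z}\|\mathcal Nh_w\|^2\le\theta\sum_v\mathbb Eg_v .$$

*Proof.* Fix $d\ge1$ and put $K=4d(9/p)^d$. Write $\bar h_w=\mathbb Eh_w\le\beta$, $f_w=h_w^{\le d}$, and $\psi_w=\max_a\|(f_w)_{[a]}\|$. Since $0\le h_w\le1$, we have $\|f_w\|^2\le\|h_w\|^2\le\bar h_w$.

If $K^2\psi_w^2\le\bar h_w$, Lemma 7 gives $\mathbb Ef_w^4\le(9^d+1)\bar h_w^2\le16^d\bar h_w^2$. In that case,
$$\|f_w\|^2=\mathbb E[f_wh_w]\le\|f_w\|_4\,\bar h_w^{3/4}\le2^d\beta^{1/4}\bar h_w .$$
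Otherwise $\|f_w\|^2\le\bar h_w\le K^2\psi_w^2$. In both cases,
$$\|\mathcal Nh_w\|^2\le(4^{-d}+2^d\beta^{1/4})\bar h_w+K^2\psi_w^2 .$$

Put $\phi(v,b)=\|(g_v^{\le d})_{[b]}\|$. Then $\sum_b\phi(v,b)^2\le d\,\mathbb Eg_v$, and the triangle inequality gives $\psi_w\le\max_a\mathbb E_{e\ni w}\phi(v_e,\pi_e(a))$. Regularity gives $\sum_w\bar h_w=\sum_v\mathbb Eg_v$. By Lemma 4,
$$\sum_{w\notin Z}\|\mathcal Nh_w\|^2\le\big(4^{-d}+2^d\beta^{1/4}+2dK^2\delta^{1/4}\big)\sum_v\mathbb Eg_v .$$
Choose $d$, then $\beta$, then $\delta_1$ so that each term in the parentheses is at most $\theta/3$. Only the last choice depends on $p$. ∎

### B. Lemma 3 (LoP Factor of Regular Graphs)

*Proof.* We transfer the standard edge coloring of the odd graphs (see [23]) to a subgraph. The case $t=3$ of that coloring underlies the Desargues example in [7].

Choose an integer $t\ge2$ and $0<\zeta\le1/8$ with $t/(2t-1)+8\zeta\le1/2+\varepsilon$. Give each vertex $u$ an independent uniform $t$-subset $I_u$ of $\{1,\dots,2t-1\}$. Keep an edge $uv$ if $|I_u\cap I_v|=1$, and color it by the common element. Let $H$ be the graph of kept edges.

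Given $I_u$ and $i\in I_u$, the number of edges of color $i$ at $u$ is binomial with mean $r'=r/\binom{2t-1}{t}$. The probability that one of these $t$ numbers lies outside $[(1-\zeta)r',(1+\zeta)r']$ is at most $2t\exp(-\zeta^2r'/3)$. This event is mutually independent of all but at most $r^2$ of the corresponding events at other vertices. For large $r$, the Lovász Local Lemma gives a choice of sets for which none occurs.

Fix a color $i$. The set $V_i=\{u:i\in I_u\}$ is a vertex cover of $H$, and the edges inside it are exactly those of color $i$. Give these edges weight $1/((1+\zeta)r')$. Each vertex of $V_i$ then has load between $1-2\zeta$ and $1$. Raise its load to $1$ by spreading the deficit evenly over its other edges. A vertex outside $V_i$ receives load at most
$$2\zeta\,\frac{t(1+\zeta)}{(t-1)(1-\zeta)}\le8\zeta\le1.$$

The resulting fractional matching is a convex combination of matchings. Each of them covers $V_i$, and is therefore maximal in $H$. Averaging over $i$ gives an element of $\mathrm{Co}(H)$ with loads at most $t/(2t-1)+8\zeta$. Lemma 1 completes the proof. ∎

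### C. Proposition 1 (Completeness)

*Proof.* Fix an assignment satisfying at least a quarter of the edges. At least an eighth of all edges are satisfied and have their end in $W$ outside $Z$. By Jensen's inequality, at least an $8^{-k}$ fraction of the stars have center outside $Z$ and all edges satisfied.

For such a star, with center $w$, there is probability $p2^{-k}$ that $z(a_w)=1$ and that all $k$ noisy copies keep this coordinate. In that event $y_j(a_{v_j(q)})=1$ for all $j$. Let $A^*$ be the set of undeleted vertices of $A$ with the latter property. Then $|A^*|\ge16^{-k}pm$.

For a vertex in a layer whose type begins with $v$, call a column $y$ *marked* if $y(a_v)=1$. Let $B^*$ be the set of vertices with exactly one marked column. Then
$$|B^*|\le\sum_jD_jp\,\frac m{RD_j}=16^{-k}pm\le|A^*| .$$

Every edge from $A^*$ ends in a marked column, so a vertex of $B^*$ has at most $R$ neighbors in $A^*$. An edge from $A^*$ that misses $B^*$ ends at a vertex with a second marked column. There are at most $\sum_jmp\cdot D_jp\le k|A^*|/2$ such edges.

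Thus $A^*\cup B^*$ spans at least $k|A^*|/2$ edges on at most $2|A^*|$ vertices, with maximum degree at most $R$. ∎

### D. Lemma 4 (Removing Local Solutions)

*Proof.* Given an assignment $(a_w)_{w\in X}$ on a set $X\subseteq W$, define a matrix with rows in $X$ and columns in $V\times\Sigma$ by
$$P(w;v,b)=\tfrac1T\,\#\{e=(w,v):\pi_e(a_w)=b\}.$$
Its row and column sums are at most one. Put $c=P^{\mathsf T}\mathbf 1$, and call $\sum_{v,b}c(v,b)^2$ the *energy* of the assignment.

Since $\sum_bc(v,b)\le1$, the energy is at most $\sum_v\max_bc(v,b)$. Giving each $v$ a maximizing letter satisfies at least $T$ times this many edges. Hence the energy is at most $\delta n$.

Let $Z$ be a largest set with an assignment of energy at least $\sqrt\delta|Z|$. The empty set qualifies, and $|Z|\le\sqrt\delta\,n$. Energy is superadditive over disjoint unions. By maximality, every assignment on a set $X\subseteq W\setminus Z$ has energy at most $\sqrt\delta|X|$.

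Given $\phi$, assign to each $w\notin Z$ a letter attaining the maximum in the lemma. Let $P$ be the corresponding matrix, and put $K=PP^{\mathsf T}$. The matrix $K$ is symmetric and nonnegative, with row sums at most one. Moreover, $\sum_{w,w'\in X}K_{ww'}\le\sqrt\delta|X|$ for every $X\subseteq W\setminus Z$.

For a nonnegative vector $x$, integrating over the level sets of $x^2$ and using the row sums give, respectively,
$$\sum K_{ww'}\min(x_w^2,x_{w'}^2)\le\sqrt\delta\,\|x\|^2,\qquad\sum K_{ww'}\max(x_w^2,x_{w'}^2)\le2\|x\|^2 .$$
By Cauchy–Schwarz, $x^{\mathsf T}Kx\le2\delta^{1/4}\|x\|^2$. Since $K$ is nonnegative, this bounds its operator norm. Therefore $\|P\phi\|^2\le2\delta^{1/4}\|\phi\|^2$, as required. ∎

### E. Lemma 5 (Sparse Edge Sets)

*Proof.* Put $C=3e^22^{(4\Lambda+1)/\xi}$, and define $\kappa$ by $C\kappa^\xi=1/2$.

Suppose (1) fails for some $L$, and take an inclusion-minimal violating set $F$. Let $f=|F|\ge1$, and let $f_\lambda$ be its number of edges with tag $\lambda$. The violation implies $|E_L|\le f/\xi$. Give each edge and half-edge of $F$ with tag $\lambda$ the weight $\ell_\lambda=\ln(M_\lambda/f_\lambda)>0$, and put $\ell=\sum_\lambda f_\lambda\ell_\lambda$.

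At each vertex counted by $v_L(F)$, choose a half-edge of $F$ of least weight, called its *leader*. Let $F_z$ be the set of edges of $F$ of weight at most $z$. By minimality,
$$v_L(F)-v_L(F_z)\le(1-\xi)(|F|-|F_z|).$$
The left side counts the leaders of weight greater than $z$. Integrating over $z\ge0$ shows that the leaders have total weight at most $(1-\xi)\ell$.

Fix the numbers $f_\lambda$. We count the possible sets of half-edges of $F$. Whether a vertex is incident with $E_L$ depends only on its type, so the count does not depend on the wiring.

- Since $|L|\le f/(\xi M)$, there are at most $(t+1)^{f/(\xi M)}\le2^{f/\xi}$ choices of $L$.
- Let $g_\lambda\le2f_\lambda$ be the number of leaders with tag $\lambda$. There are at most $3^f$ choices of these numbers.
- We have $\binom{2M_\lambda}{g_\lambda}\le(M_\lambda/f_\lambda)^{g_\lambda}e^{2f_\lambda}$. Hence there are at most $e^{2f}e^{(1-\xi)\ell}$ choices of the leaders.
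- Every half-edge of $F$ lies at a vertex that has a leader or is incident with $E_L$. There are at most $4f/\xi$ such vertices, leaving at most $2^{4\Lambda f/\xi}$ choices.

A specified set, with $f_\lambda$ half-edges of each tag on each side, is wired to itself with probability $\prod_\lambda\binom{M_\lambda}{f_\lambda}^{-1}\le e^{-\ell}$. The probability of a minimal violation with the given numbers is therefore at most
$$C^fe^{-\xi\ell}=\prod_{\lambda:f_\lambda>0}\big(C(f_\lambda/M_\lambda)^\xi\big)^{f_\lambda}.$$
For each tag,
$$\sum_{1\le i\le\kappa M_\lambda}\big(C(i/M_\lambda)^\xi\big)^i\le\sum_{i\ge1}CiM^{-\xi}2^{1-i}=4CM^{-\xi}.$$
Summing over all nonzero vectors $(f_\lambda)$ gives the stated bound. ∎

### F. Lemma 6 (Sparse Tag Sets)

*Proof.* Put $\zeta=\xi/(4R)$ and $\theta=\xi\zeta/(4k^2)$. Take $\beta$ and $\delta_0=\delta_1(\theta,p)$ from Lemma 8, and set
$$\alpha=\min\{\beta\zeta/k,\ \xi\zeta/k,\ \xi/(4\Lambda)\}.$$

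Among the stars $q$ with $j$th leaf $v$, let $f_j(v,y)$ be the fraction for which $(j,q,y)\in L_0$. Then
$$\mathbb Ef_j(v,\cdot)\le\alpha,\qquad|E_{L_0}|=\frac mn\sum_{j,v}\mathbb Ef_j(v,\cdot).$$
Call an edge of $E_{L_0}$ with tag $(j,q,y)$ *popular* if $f_j(v_j(q),y)\ge\zeta$. Assign each popular edge to its end in $A$, and each other edge to its end in a layer. We discard three groups of edges.

*First group.* Discard the popular edges at every vertex of $A$ that has at least two of them. Let $g_v$ be the indicator of the event $\max_jf_j(v,\cdot)\ge\zeta$. By Markov's inequality,
$$\mathbb Eg_v\le k\alpha/\zeta\le\beta,\qquad\frac mn\sum_v\mathbb Eg_v\le|E_{L_0}|/\zeta .$$
Fix $j\ne j'$. Given the center and $z$, the pairs $(e_j,y_j)$ and $(e_{j'},y_{j'})$ are independent. So the number of vertices of $A$ with popular edges in both layers is at most
$$\frac mn\sum_{w\notin Z}\|\mathcal Nh_w\|^2\le\frac\theta\zeta|E_{L_0}|,$$
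by Lemma 8. Summing over ordered pairs shows that at most $\xi|E_{L_0}|/4$ edges are discarded.

*Second group.* Call $(j,v)$ *crowded* if at least a $\zeta$ fraction of the stars with $j$th leaf $v$ lie in $X$. Discard the edges with tag $(j,q,y)$ for which $(j,v_j(q))$ is crowded. For each $j$, this concerns at most $|X|/\zeta$ stars. Each of them has at most $\alpha m/|Q|$ edges of $E_{L_0}$ in layer $j$. Thus at most $k\alpha|A_X|/\zeta\le\xi|A_X|$ edges are discarded.

*Third group.* Discard each remaining unpopular edge whose end in its layer is rooted or meets another edge of $E_{L_0}$.

Fix the tag $(j,q,y)$ of a remaining unpopular edge, and choose a uniform half-edge with that tag in $B_j$. The other rows of its vertex are independent uniform stars with $j$th leaf $v_j(q)$. The other columns are independent samples from $\mu_p$, independent of the rows. Consequently:

- the vertex is rooted with probability at most $R\zeta$, because $q\notin X$ and $(j,v_j(q))$ is not crowded;
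- another half-edge in the same column has its tag in $L_0$ with probability at most $R\zeta$;
- a half-edge in another column has its tag in $L_0$ with probability at most $\Lambda\alpha$.

These bounds sum to at most $3\xi/4$, so at most $3\xi|E_{L_0}|/4$ edges are discarded.

The endpoints assigned to the surviving edges are distinct and not rooted. ∎

### G. Proposition 2 (Soundness)

*Proof.* **Choice of constants.** Put
$$\eta=10^{-3},\qquad\gamma=\eta^{k+1}/k,\qquad J=1/\gamma,\qquad\Delta=k/\gamma .$$
Suppose $D_{s-1}$ has been chosen, and put $\Lambda=RD_{s-1}$. Define a sequence, depending on $s$, by $\epsilon_0=1$ and
$$\xi_i=\gamma\epsilon_i,\qquad\epsilon_{i+1}=\min\{\epsilon_i/2,\ \kappa(\Lambda,\xi_i),\ \epsilon_i\,\alpha(k,\Lambda,\xi_i)\}\qquad(0\le i<J^2).$$
Then choose an integer $D_s\ge\max\{D_{s-1},\ \Delta/(\gamma\epsilon_{J^2})\}$.

This involves $kJ^2$ triples $(s,\Lambda,\xi_i)$ in total. Given $p$, choose $\delta\le1/64$ so that Lemma 6 applies to all of them. Take $Z$ from Lemma 4, so that $|Z|\le n/8$.

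There are $k|Q|2^{|\Sigma|}$ tags, and each has $M_\lambda\ge mp^{|\Sigma|}/|Q|$. If $m$ exceeds a suitable polynomial in $nT$, at least half of all wirings satisfy the conclusion of Lemma 5 for every triple. Fix such a wiring, and suppose that $(H,\nu)$ is a witness in $G_Z$.

**Step 1: Choosing a layer.** Let $N>0$ be the number of vertices of $H$ in $A$. Then $H$ has at most $kN$ edges. Obtain $H'$ by deleting the vertices in the layers whose degree in $H$ exceeds $\Delta$. There are at most $\gamma N$ of them, so the deleted edges have total weight at most $2\gamma N/3$. Every remaining vertex in a layer still has degree at least three.

The total weight of $H$ is at least $N/3$, and each edge weighs at most $1/3$. Hence $H'$ has at least $N/2$ edges. Let $c_j$ be its number of edges in layer $j$. Since $\sum_{j\ge1}\eta^j<1/2$, there is a largest $s$ with $c_s\ge\eta^sN$. For this $s$,
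$$\sum_{j>s}c_j\le2\eta c_s,\qquad k\gamma N\le\eta c_s.\tag{2}$$
We use the sequence $(\epsilon_i)$ belonging to this $s$.

**Step 2: Choosing a sparse part of $A$.** The *density* of a star is the fraction of the $m/|Q|$ vertices of $A$ with that star that lie in $H$. The $J$ intervals $(\epsilon_{(h+1)J},\epsilon_{hJ}]$, for $0\le h<J$, are disjoint. Choose $h$ so that at most $\gamma N$ vertices of $H$ in $A$ have a star whose density lies in this interval. Call those vertices *intermediate*.

Let $X$ be the set of stars of density greater than $\epsilon_{hJ}$. Let $S$ be the set of vertices of $H$ in $A$ whose star has density at most $\epsilon_{(h+1)J}$.

A given star is a row of at most $R|B_s|/|Q|=m/(D_s|Q|)$ vertices of $B_s$. It therefore accounts for at most
$$\frac{\Delta m}{D_s|Q|}\le\gamma\,\epsilon_{J^2}\,\frac m{|Q|}$$
edges of $H'$ in layer $s$. At most $N|Q|/(m\epsilon_{J^2})$ stars have density greater than $\epsilon_{J^2}$. So at most $\gamma N$ edges of $H'$ in layer $s$ start outside $S$, which gives $c_s\le|S|+\gamma N$. Together with (2), this implies $c_s\le2|S|$. Thus $S$ is nonempty, and
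$$c_s\le|S|+\gamma N,\qquad\sum_{j>s}c_j\le4\eta|S|,\qquad k\gamma N\le2\eta|S|.\tag{3}$$

**Step 3: Counting edges in the lower layers.** Let $E_S$ be the set of edges of $H'$ between $S$ and the layers $j<s$. Let $U$ be the set of vertices of $H'$ in these layers that are not rooted with respect to $X$. We claim that
$$|E_S|\le|S|+|U|+6k\gamma N.\tag{4}$$

The *density* of a tag $\lambda$ is the fraction of its $M_\lambda$ edges that lie in $E_S$. Choose $i$ with $hJ\le i<(h+1)J$ so that at most $k\gamma N$ edges of $E_S$ have tag density in $(\epsilon_{i+1},\epsilon_i]$. Define:

- $L_0$, the set of tags of density greater than $\epsilon_i$;
- $F$, the set of edges of $E_S$ with tag density at most $\epsilon_{i+1}$;
- $L$, the union of $L_0$ with all tags in layers $j<s$ whose star lies in $X$.

Since $\epsilon_i\le\epsilon_{hJ}$, these satisfy
$$|E_{L_0}|\le kN/\epsilon_i,\qquad|A_X|\le N/\epsilon_i,\qquad|E_L|\le2kN/\epsilon_i .$$
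Lemma 5, applied with $\xi_i$, gives
$$|F|\le v_L(F)+3k\gamma N .$$
The vertices counted by $v_L(F)$ lie in $S\cup U$, because every rooted vertex is incident with $E_L$.

The star of each tag in $L_0$ is the star of a vertex of $S$. It therefore lies outside $X$, has its center outside $Z$, and has density at most $\epsilon_{(h+1)J}\le\epsilon_{i+1}$. Counting the edges of $E_S$ with a fixed layer $j$ and star $q$ gives
$$\mu_p\{y:(j,q,y)\in L_0\}\le\epsilon_{i+1}/\epsilon_i\le\alpha(k,\Lambda,\xi_i).$$
By Lemma 6, all but $2k\gamma N$ edges of $E_S\cap E_{L_0}$ are assigned to distinct vertices of $S\cup U$. These vertices are incident with $E_L$, so none is counted by $v_L(F)$. Adding the three classes of edges proves (4).

Let $c_U$ be the number of edges of $E_S$ that end in $U$. A vertex of $U$ has no neighbor in $A_X$, so each of its neighbors in $H'$ is in $S$ or is intermediate. Hence
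$$3|U|\le c_U+k\gamma N.\tag{5}$$

**Step 4: The contradiction.** Give each edge of $H'$ the *charge* $\nu_e+1/6$, and give each deleted edge of $H$ the charge $3\nu_e$.

We first show that the edges at each $x\in S$ have total charge at least one. Let $d$ be the degree of $x$ in $H'$, and let $z$ be the weight of its deleted edges. Their total charge is $\nu(x)+2z+d/6$, and Def. 2 gives
$$\tfrac13\le\nu(x)\le z+d\big(\nu(x)-\tfrac13\big).$$
The claim follows in each case:

- If $d\le1$, then $z\ge1/3$.
- If $d=2$, then $\nu(x)+z\ge2/3$.
- If $d=3$, then $\nu(x)+z/2\ge1/2$.
- If $d\ge4$, then $\nu(x)\ge1/3$ suffices.

We now bound the total charge at $S$ from the other side. A vertex has load at most $2/3$, and an edge of $H'$ has charge at most $1/2$. The charge of $E_S$ is therefore at most
$$\begin{aligned}
\tfrac23|U|+\tfrac16c_U+\tfrac12(|E_S|-c_U)
&\le\tfrac7{12}(|E_S|-|U|)+\tfrac5{12}(3|U|-c_U)\\
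&\le\tfrac7{12}|S|+4k\gamma N.
\end{aligned}$$
The first inequality uses $c_U\le|E_S|$, and the second uses (4) and (5).

The graph $H'$ has at most $c_s/3$ vertices in $B_s$, so its edges in layer $s$ have charge at most $(\frac29+\frac16)c_s=\frac7{18}c_s$. Its edges in higher layers have charge at most $2\eta|S|$, by (3). The deleted edges have charge at most $2\gamma N$. Using (3) again,
$$|S|\le\Big(\frac7{12}+\frac7{18}\Big)|S|+7k\gamma N+2\eta|S|\le\Big(\frac{35}{36}+16\eta\Big)|S|<|S| .$$
This contradiction shows that $G_Z$ has no witness. ∎
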